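# Distributed Estimation with Multiple Samples per User: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds $m$ samples from a distribution on $k$ symbols and sends $\ell$ bits to a server. Acharya, Canonne, Liu, Sun and Tyagi determined the minimax total variation error for small $m$, and bounded it up to logarithmic factors for larger $m$, given enough users. We give a short, self-contained proof of their upper and lower bounds. The upper bounds use noninteractive protocols with private randomness only. They assume $n\ell\ge 24D\log m$, where $D=\max\{k/2^\ell,\min\{m,k\}\}$. The lower bounds cover sequentially interactive protocols with public randomness, and no longer need the assumption $n>(k/\ell)^2$.

## 1 Introduction

### 1.1 Problem setup

Let $k\ge2$ and $n,m,\ell\ge1$ be integers, and let $\mathbf p$ be an unknown distribution on $[k]$. User $u\in[n]$ observes $X_u\sim\mathbf p^{\otimes m}$, independently of the other users, and sends a possibly randomized message $Y_u\in\{0,1\}^\ell$. In a *sequentially interactive* protocol, $Y_u$ may also depend on earlier messages and on public randomness. The minimax rate over such protocols is
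$$\mathcal R=\mathcal R(\ell,k,n,m):=\inf_{\text{protocol},\,\hat{\mathbf p}}\ \sup_{\mathbf p}\ \mathbb E\big[\mathrm{TV}(\hat{\mathbf p}(Y^n),\mathbf p)\big].$$

We write $\log$ for the binary logarithm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout,
$$D:=\max\{k/2^\ell,\ \min\{m,k\}\}.$$

### 1.2 Results

We prove Theorems 1.1–1.3 of Acharya et al. [1] in the following form.

**Theorem 1.1.** *If $m\le k/2^\ell$ and $n\ell\ge24D\log m$, then*
$$\mathcal R\asymp 1\wedge\sqrt{\frac{k^2}{mn2^\ell}}.$$

**Theorem 1.2.** *If $m>k/2^\ell$ and $n\ell\ge24D\log m$, then*
$$\mathcal R\lesssim\sqrt{\frac{k}{mn}}\vee\sqrt{\frac{k\log(k/m+1)}{n\ell}}\quad\text{for }m<k,\qquad \mathcal R\lesssim\sqrt{\frac{k}{mn}}\vee\sqrt{\frac{k^2}{mn\ell}}\quad\text{for }m\ge k.$$

The upper bounds in both theorems are attained without interaction or public randomness.

**Theorem 1.3.** *For all $k\ge2$ and $n,m,\ell\ge1$,*
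$$\mathcal R\gtrsim1\wedge\left(\sqrt{\frac{k}{mn}}\vee\sqrt{\frac{k^2}{mn2^\ell}}\vee\sqrt{\frac{k^2}{n\ell\,(m+k\log k)}}\right).$$

The last term has order $\sqrt{k^2/(mn\ell)}$ for $m\ge k\log k$, and $\sqrt{k/(n\ell\log k)}$ for smaller $m$. These are the two bounds that [1] proves when $n>(k/\ell)^2$. The minimum with $1$ is necessary because $\mathcal R\le1$.

Our hypothesis for the upper bounds is also weaker than that of [1], where $n\ell$ must exceed a large multiple of $D\log m\log n$. Remark 3.2 shows that we cover the range later obtained in [13] as well.

### 1.3 Prior work and techniques

**Upper bounds.** The main difficulty in [1] is to estimate a binomial parameter from one-bit messages without interaction. The solution there takes eleven pages. It localizes the parameter with a Gray code, following Cai and Wei [6]. It then inverts one of three functions built from binomial tails, which requires two interlaced partitions and two-sided Stirling estimates.

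Yuan, Guo and Huang [13] use that protocol as a subroutine. Acharya, Liu and Sun [3], working on local privacy, simplify several of the surrounding steps. They reduce to coins by a Hadamard transform, following [4], and they merge the regimes with $m<k$. They also observe that localizing by sparse distribution estimation removes the factor $\log n$ from the hypothesis. Their refinement still rests on the binomial estimates of [1]. Recent work [9, 10] treats noninteractive one-bit mean estimation under moment assumptions alone; the estimator of [9] uses public randomness and refines at many scales.

We keep the localization–refinement plan of [1, 6], the Hadamard reduction of [3, 4], and the block decomposition of [1]. What we replace is the binomial estimator. Our refinement inverts a single function, the characteristic function at one frequency. This function is the $m$th power of an affine function of the parameter, so the binomial theorem shows that it is stably invertible on *every* short interval. No partitions or boundary cases arise.

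Estimating a location from an empirical characteristic function is an established idea; see [12] for its use in distributed estimation. Our localization adapts the dyadic phase unwrapping used in Kitaev's phase estimation [8]. We obtain only a worst-case binomial bound, whereas the lemma in [1] improves for small parameters. After the Hadamard transform, the worst-case bound suffices.

**Lower bounds.** The proof in [1] Poissonizes the samples, invokes the framework of [2], and splits a likelihood ratio into three pieces. One of these pieces is responsible for the assumption $n>(k/\ell)^2$.

We instead apply the Fisher information method of Barnes, Han and Özgür [5] to Paninski's paired perturbations [11]. The general bounds in [5] are linear in $\ell$ for subgaussian scores and quadratic for subexponential ones. We obtain the linear bound needed here by rescaling the test vector in their argument according to its largest coordinate. Chen and Özgür [7] pass from Fisher information to $\ell_1$ loss through Efroimovich's inequality. For our purposes, one integration by parts in the style of van Trees is enough.

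None of these results is used as a black box. The only concentration bound we quote is Hoeffding's inequality: if $Z\sim\mathrm{Bin}(m,q)$, then $\Pr[|Z/m-q|\ge\varepsilon]\le2e^{-2m\varepsilon^2}$.

**Organization.** Section 2 gives the binomial estimator, Section 3 the upper bounds, and Section 4 the lower bounds.

## 2 Binomial estimation with 1 bit

A *query* is a possibly randomized function of one user's data, fixed before any communication.

**Theorem 2.1.** *Suppose the users hold independent copies of $Z\sim\mathrm{Bin}(m,q)$. For every integer $r\ge1$ there is a list of one-bit queries, each put to at most $r$ distinct users and with at most $\log m+6r$ answers in total, from which the server obtains $\hat q$ satisfying*
$$\mathbb E[(\hat q-q)^2]\lesssim\frac1{mr}\qquad\text{for all }q\in[0,1].$$
*The groups of users answering different queries may overlap arbitrarily.*

Let $\delta_j:=2^{j+4}/\sqrt m$, and let $L$ be the least integer $j\ge0$ with $\delta_j\ge1$. Then $L\le\frac12\log m$. Define
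$$\tau:=\frac1{32\sqrt m},\qquad w(x):=1+x(e^{\mathrm i\tau}-1),\qquad\varphi(x):=w(x)^m,$$
so that $\mathbb E[e^{\mathrm i\tau Z}]=\varphi(q)$.

> **Binomial estimation protocol.**
>
> **Localization stage.**
>
> - **Users:** For each $0\le j<L$ and $f\in\{\cos,\sin\}$, a group of $r_j:=\lceil r2^{-j}\rceil$ users send the sign of $f(2Z/(m\delta_j))$, counting zero as positive.
> - **The server:** Let $a_{j,f}\in\{-1,1\}$ be the majority answer, with ties broken arbitrarily, and put
> $$A_j:=\{x\in\mathbb R:\ a_{j,f}\,f(2x/\delta_j)\ge-1/5\ \text{ for both }f\}.$$
> Set $I_L:=[0,1]$ and $I_j:=I_{j+1}\cap A_j$ for $j=L-1,\dots,0$. If an intersection is empty, let $I_j$ be any single point of $I_{j+1}$ instead.
>
> **Refinement stage.**
>
> - **Users:** A group of $r$ users send a random sign with mean $\cos(\tau Z)$. A group of $r$ users send a random sign with mean $\sin(\tau Z)$.
> - **The server:** Let $\hat\varphi$ have the two group averages as its real and imaginary parts. Output a point $\hat q\in I_0$ minimizing $|\varphi(\hat q)-\hat\varphi|$.

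**Overview.** We need two facts. The first says that the intervals shrink and rarely lose $q$. The second says that $\varphi$ separates nearby points.

**Lemma 2.2.** *Each $I_j$ is a closed interval of length at most $\delta_j$. Moreover, $\Pr[q\notin A_j]\le2e^{-2^jr}$ for $0\le j<L$.*

**Lemma 2.3.** *If $x,q\in[0,1]$ and $|x-q|\le\delta_0$, then $|\varphi(x)-\varphi(q)|\ge\sqrt m\,|x-q|/512$.*

*Proof of Theorem 2.1.* The number of answers is $2\sum_{j<L}r_j+2r\le2L+6r\le\log m+6r$.

Suppose $q\in I_0$. The choice of $\hat q$ gives $|\varphi(\hat q)-\varphi(q)|\le2|\hat\varphi-\varphi(q)|$. By the two lemmas, $|\hat q-q|\le1024\,|\hat\varphi-\varphi(q)|/\sqrt m$.

Otherwise, take the largest $j$ with $q\notin I_j$. Both $q$ and $\hat q$ lie in $I_{j+1}$, so $q\notin A_j$ and $|\hat q-q|\le\delta_{j+1}$.

Both bounds hold pointwise, so no independence between groups is needed. The estimate $\hat\varphi$ is unbiased, and each of its two parts averages $r$ independent signs. Hence $\mathbb E|\hat\varphi-\varphi(q)|^2\le2/r$, and
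$$\mathbb E[(\hat q-q)^2]\lesssim\frac1{mr}+\frac1m\sum_{j\ge0}4^je^{-2^jr}\lesssim\frac1{mr},$$
where the last step uses $e^{-x}\le6/x^3$. $\square$

### 2.1 Localization: proof of Lemma 2.2

The two inequalities defining $A_j$ confine the angle $2x/\delta_j$ to a quadrant widened by $\arcsin(1/5)$ at each end. This arc has length $\pi/2+2\arcsin(1/5)<2$. Thus $A_j$ consists of closed intervals of length less than $\delta_j$, repeated with period $\pi\delta_j$. The gaps between them exceed $2\delta_j=\delta_{j+1}$, so an interval of length at most $\delta_{j+1}$ meets at most one of them. The first claim follows by downward induction.

Suppose $q\notin A_j$, so that $a_{j,f}f(2q/\delta_j)<-1/5$ for some $f$. Since $f$ is $1$-Lipschitz, every user in that group who answered $a_{j,f}$ has $|Z/m-q|>\delta_j/10$. By Hoeffding's inequality, such a deviation has probability at most $2e^{-5\cdot4^j}$. At least $r_j/2$ users gave that answer. A union bound over $f$ and over the set of these users gives
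$$\Pr[q\notin A_j]\le2\cdot2^{r_j}\big(2e^{-5\cdot4^j}\big)^{r_j/2}=2\big(8e^{-5\cdot4^j}\big)^{r_j/2}\le2e^{-4^jr_j}\le2e^{-2^jr}.\qquad\square$$

### 2.2 Refinement: proof of Lemma 2.3

We have $|w(q)|^2=1-2q(1-q)(1-\cos\tau)\in[1-\tau^2/4,\,1]$. Therefore $|w(q)|^{2m}\ge1-m\tau^2/4\ge1/4$, and
$$1/2\le|\varphi(q)|\le|w(q)|\le1.$$
Write $\varphi(x)=\varphi(q)(1+z)^m$, where $z:=(x-q)(e^{\mathrm i\tau}-1)/w(q)$. Since $\tau/2\le|e^{\mathrm i\tau}-1|\le\tau$,
$$\tfrac12m\tau|x-q|\le m|z|\le2m\tau\delta_0=1.$$
By the binomial theorem,
$$|(1+z)^m-1|\ge m|z|-\sum_{h\ge2}\frac{(m|z|)^h}{h!}\ge(3-e)\,m|z|\ge\frac{m|z|}4.$$
Hence $|\varphi(x)-\varphi(q)|\ge m\tau|x-q|/16=\sqrt m\,|x-q|/512$. $\square$

## 3 Upper bounds

We assign queries by one rule: list all the required answers, query after query, and deal them to the users in cyclic order. Suppose there are $n$ users, no query needs more than $n$ answers, and the total is at most $nh$ for an integer $h$. Then each query goes to distinct users, and each user gives at most $h$ answers.

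It suffices to construct estimates in $\mathbb R^k$. Replacing an estimate by an $\ell_1$-nearest distribution at most doubles its $\ell_1$ error.

### 3.1 The regime $m\ge k$

The next lemma proves Theorem 1.2 for $m\ge k$. We state it for all $m$ because Section 3.2 uses it too.

**Lemma 3.1.** *For any $k,m\ge1$ with $n\ell\ge4k\log m$, there is a noninteractive protocol without public randomness such that*
$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|_1\lesssim\sqrt{\frac k{mn}\Big(1+\frac k\ell\Big)}.$$

*Proof.* If $n\ell<24k$, then $m<64$. The right side is then at least a constant, and any fixed distribution will do as the estimate. So assume that $r:=\min\{n,\lfloor n\ell/(24k)\rfloor\}\ge1$.

Pad $\mathbf p$ with zeros to length $K$, a power of two with $k\le K<2k$. Let $H\in\{-1,1\}^{K\times K}$ be the Sylvester–Hadamard matrix, so $H^\top H=KI$. For each row $a$, the number of a user's samples $x$ with $H_{ax}=1$ has law $\mathrm{Bin}(m,q_a)$, where $\mathbf q=(\mathbf 1+H\mathbf p)/2$.

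Estimate every $q_a$ by Theorem 2.1. This takes at most $2k(\log m+6r)\le n\ell$ answers, so it fits the budget. The vector $\hat{\mathbf p}:=H^{-1}(2\hat{\mathbf q}-\mathbf 1)$ satisfies
$$\big(\mathbb E\|\hat{\mathbf p}-\mathbf p\|_1\big)^2\le K\,\mathbb E\|\hat{\mathbf p}-\mathbf p\|_2^2=4\,\mathbb E\|\hat{\mathbf q}-\mathbf q\|_2^2\lesssim\frac k{mr}\lesssim\frac k{mn}\Big(1+\frac k\ell\Big).$$
Finally, discard the padded coordinates. $\square$

### 3.2 The regime $m<k$

We may assume $n\ge2$, since the claimed bounds are trivial for $n=1$. Set
$$b:=\min\{\ell,\lceil\log(k/m)\rceil\},\qquad s:=2^b-1,\qquad t:=\lceil k/s\rceil.$$
Here $k/D=\min\{2^\ell,k/m\}$, so $k/D\le2^b\le2k/D$. Together with $m\le D$, this gives
$$s\le2k/D,\qquad t\le3D,\qquad s(1+t/m)\le8k/m.\tag{1}$$

Partition $[k]$ into blocks $B_1,\dots,B_t$ of size at most $s$. Let $q_j:=\mathbf p(B_j)$, and let $\pi_j$ be the conditional distribution on $B_j$, chosen arbitrarily if $q_j=0$.

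**Estimating the block masses.** The first $\lceil n/2\rceil$ users replace each sample by its block index and run the protocol of Lemma 3.1, giving $\hat{\mathbf q}$. The lemma applies because $\lceil n/2\rceil\ell\ge12D\log m\ge4t\log m$.

**Estimating within blocks.** The query for block $j$ asks for the user's first sample in $B_j$, or $\perp$ if there is none. An answer takes $b$ bits. We put each of these $t$ queries to
$$r:=\min\big\{n',\ \big\lfloor n'\lfloor\ell/b\rfloor/t\big\rfloor\big\}$$
of the remaining $n':=\lfloor n/2\rfloor$ users. The value $r=0$ is allowed. By (1),
$$\frac1{r+1}\lesssim\frac1n\Big(1+\frac{bD}\ell\Big).\tag{2}$$
Let $N_j$ count the answers for block $j$ other than $\perp$. For $x\in B_j$, define
$$\hat\pi_j(x):=\frac{\#\{\text{answers equal to }x\}}{N_j+1},\qquad\hat{\mathbf p}(x):=\hat q_j\,\hat\pi_j(x).$$

**Error within a block.** Suppose $q_j>0$. Given $N_j$, the reported samples are i.i.d. from $\pi_j$. Adding variance and squared bias gives
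$$\mathbb E\big[\|\hat\pi_j-\pi_j\|_2^2\mid N_j\big]=\frac{N_j(1-\|\pi_j\|_2^2)+\|\pi_j\|_2^2}{(N_j+1)^2}\le\frac1{N_j+1}.$$
Also $N_j\sim\mathrm{Bin}(r,\beta_j)$, where $\beta_j=1-(1-q_j)^m\ge mq_j/(1+mq_j)$. The identity $\frac1{h+1}\binom rh=\frac1{r+1}\binom{r+1}{h+1}$ shows that $\mathbb E[1/(N_j+1)]\le1/((r+1)\beta_j)$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\pi_j-\pi_j\|_1^2\le\frac s{r+1}\Big(1+\frac1{mq_j}\Big).\tag{3}$$

**Total error.** Since $\|\hat\pi_j\|_1\le1$,
$$\|\hat{\mathbf p}-\mathbf p\|_1\le\|\hat{\mathbf q}-\mathbf q\|_1+\sum_jq_j\|\hat\pi_j-\pi_j\|_1.$$
Bound the first term by Lemma 3.1. Bound the second by (3) and Jensen's inequality with weights $q_j$. Using (1), (2) and $t\le k$, we obtain
$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|_1\lesssim\sqrt{\frac t{mn}\Big(1+\frac t\ell\Big)}+\sqrt{\frac{s(1+t/m)}{r+1}}\lesssim\sqrt{\frac k{mn}\Big(1+\frac{bD}\ell\Big)}.$$

If $m\le k/2^\ell$, then $b=\ell$ and $D=k/2^\ell\ge1$. This gives the upper bound of Theorem 1.1. If $k/2^\ell<m<k$, then $D=m$ and $b\le2\log(k/m+1)$. This completes the proof of Theorem 1.2. $\square$

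*Remark 3.2 (The range in [13]).* For $m\ge k/2^\ell$ and $n\ge2$, the hypotheses of [13, Theorem 2] directly imply ours. For $m<k/2^\ell$, that theorem assumes $n(\ell\wedge m)>4000\,m\log n\log m$. Its bound is trivial unless $n\ge k^2/(m2^\ell)$, in which case $n\ge D^2/m\ge m$. Then $(n\ell)^2\ge n\cdot n\ell\ge4000\,D^2\log^2m$, so our hypothesis holds.

## 4 Lower bounds

This section proves Theorem 1.3, which includes the lower bound of Theorem 1.1. All three terms come from one family of distributions and one bound on the Fisher information of a message.

### 4.1 The lower bound instances

Let $d:=\lfloor k/2\rfloor$. For $\theta\in[-\frac12,\frac12]^d$, define a distribution supported on $[2d]$ by
$$\mathbf p_\theta(2i-1):=\frac{1+\theta_i}{2d},\qquad\mathbf p_\theta(2i):=\frac{1-\theta_i}{2d},\qquad i\in[d].$$
The score $\nabla_\theta\ln\mathbf p_\theta(x)$ of one sample has mean zero. It has exactly one nonzero coordinate, of absolute value at most $2$. Its $i$th coordinate has second moment $1/(d(1-\theta_i^2))\le2/d$.

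The score $S=S(X)$ of a user's data $X\sim\mathbf p_\theta^{\otimes m}$ is a sum of $m$ independent such vectors. Put $\sigma^2:=2m/d$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\langle v,S\rangle^2\le\sigma^2\|v\|_2^2\ \ \text{for all }v,\qquad\mathbb E\,e^{\langle v,S\rangle}\le e^{\sigma^2\|v\|_2^2}\ \ \text{for }\|v\|_\infty\le\tfrac12.\tag{4}$$

**Lemma 4.1.** *There is an absolute constant $C$ such that, for every $\theta\in[-\frac12,\frac12]^d$ and every randomized function $Y$ of $X$ taking at most $2^\ell$ values,*
$$\mathbb E\big\|\mathbb E[S\mid Y]\big\|_2^2\le T:=C\min\Big\{m,\ \frac{m2^\ell}k,\ \ell\Big(\frac mk+\log k\Big)\Big\}.$$

We first deduce the theorem, and prove the lemma in Section 4.3.

### 4.2 From information to error: proof of Theorem 1.3

Let $\theta$ be uniform on $[-\gamma,\gamma]^d$, where
$$\gamma:=\min\Big\{\frac12,\ \frac14\sqrt{\frac d{nT}}\Big\}.$$
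We show that every protocol has average error at least $\gamma/8$. Since $d\asymp k$, this proves the theorem. By conditioning, we may fix the public randomness and the server's randomness.

**The score of the transcript.** Let $W_u$ be the channel of user $u$. The law $P_\theta$ of the transcript is the product over $u$ of
$$P_\theta(y_u\mid y^{u-1})=\sum_x\mathbf p_\theta^{\otimes m}(x)\,W_u(y_u\mid x,y^{u-1}).$$
These factors are polynomials in $\theta$, and the support of $P_\theta$ does not depend on $\theta$. Differentiating gives
$$V:=\nabla_\theta\ln P_\theta(Y^n)=\sum_{u=1}^n\mathbb E_\theta[S(X_u)\mid Y^u].$$
Because $X_u$ is independent of $Y^{u-1}$ under $P_\theta$, the $u$th summand has mean zero given $Y^{u-1}$. The summands are therefore orthogonal. Applying Lemma 4.1 to each, conditionally on $Y^{u-1}$, gives $\mathbb E_\theta\|V\|_2^2\le nT$.

**The error in one coordinate.** Let $\hat\theta_i$ be $d\,(\hat{\mathbf p}(2i-1)-\hat{\mathbf p}(2i))$, clipped to $[-\gamma,\gamma]$. Then
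$$\mathrm{TV}(\hat{\mathbf p},\mathbf p_\theta)\ge\frac1{2d}\|\hat\theta-\theta\|_1.$$
The function $g_i(\theta):=\mathbb E_\theta[\hat\theta_i]$ satisfies $|\partial_ig_i|=|\mathbb E_\theta[\hat\theta_iV_i]|\le\gamma\,\mathbb E_\theta|V_i|$. Now average over $\theta$ and integrate by parts in $\theta_i$. The function $\gamma-|\theta_i|$ vanishes at both endpoints, so
$$\mathbb E[\operatorname{sgn}(\theta_i)\,\hat\theta_i]=\mathbb E\big[(\gamma-|\theta_i|)\,\partial_ig_i(\theta)\big]\le\gamma^2\,\mathbb E|V_i|.$$
Consequently,
$$\mathbb E|\hat\theta_i-\theta_i|\ge\mathbb E[\operatorname{sgn}(\theta_i)(\theta_i-\hat\theta_i)]\ge\frac\gamma2-\gamma^2\,\mathbb E|V_i|.$$
Summing over $i$ and applying Cauchy–Schwarz,
$$\mathbb E[\mathrm{TV}(\hat{\mathbf p},\mathbf p_\theta)]\ge\frac12\Big(\frac\gamma2-\gamma^2\sqrt{\frac{nT}d}\Big)\ge\frac\gamma8.\qquad\square$$

### 4.3 The information in one message: proof of Lemma 4.1

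For each $y$ with $P(y):=\Pr[Y=y]>0$, let $\mu_y:=\mathbb E[S\mid Y=y]$.

**The first two bounds.** By Jensen's inequality and (4),
$$\mathbb E\|\mu_Y\|_2^2\le\mathbb E\|S\|_2^2\le d\sigma^2=2m.$$
Next, let $v$ be a unit vector parallel to $\mu_y$. Then
$$P(y)\|\mu_y\|_2^2\le\mathbb E\big[\langle v,S\rangle^2\,\mathbb 1\{Y=y\}\big]\le\sigma^2.$$
Summing over $y$ gives $\mathbb E\|\mu_Y\|_2^2\le2^\ell\sigma^2$.

**The third bound.** Let $M_y:=\sigma^2+\|\mu_y\|_\infty$, and take $v:=\mu_y/(2M_y)$. Then $\|v\|_\infty\le\frac12$, so Jensen's inequality and (4) give
$$P(y)\,e^{\langle v,\mu_y\rangle}\le\mathbb E\,e^{\langle v,S\rangle}\le e^{\sigma^2\|v\|_2^2}.$$
Taking logarithms and using $\sigma^2\le M_y$, we get
$$\|\mu_y\|_2^2\le4M_y\ln\frac1{P(y)}.\tag{5}$$

It remains to average this product. Both factors are controlled by exponential moments:
$$\mathbb E\,e^{\ln(1/P(Y))}\le2^\ell,\qquad\mathbb E\,e^{\|\mu_Y\|_\infty/2}\le\sum_{i=1}^d\mathbb E\big[e^{S_i/2}+e^{-S_i/2}\big]\le k\,e^{\sigma^2/4}.$$
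Every random variable $U\ge0$ satisfies $\sqrt{\mathbb E[U^2]}\le1+\ln\mathbb E[e^U]$. This is Jensen's inequality for $e^{1+U}$ and the function $\ln^2$, which is concave on $[e,\infty)$. Hence
$$\sqrt{\mathbb E\big[\ln^2(1/P(Y))\big]}\le1+\ell,\qquad\sqrt{\mathbb E[M_Y^2]}\le\tfrac32\sigma^2+2+2\ln k.$$
Applying Cauchy–Schwarz to (5) yields $\mathbb E\|\mu_Y\|_2^2\lesssim\ell\,(m/k+\log k)$. $\square$
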